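# Uniform consistency of spectral embeddings without an eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform convergence, up to rotation, of the $K$-dimensional embeddings used in normalized spectral clustering and kernel PCA. The dimension $K$ may grow with the sample size $n$, and the $K$-th eigenvalue need not be separated from the next one. We show that the eigengap can be replaced by an upper bound on the local density of the spectrum. Under such a bound we determine the minimax uniform error up to constant factors, and show that the ordinary Nyström embedding attains it. As an application, on any closed submanifold of Euclidean space, the Gaussian-kernel Laplacian eigenmap approximates the Laplace–Beltrami eigenmap with vanishing relative uniform error whenever $K\to\infty$ and $K=o(n/\log n)$. The order $n/\log n$ cannot be improved.

**MSC:** 62H30, 62H25, 47A55.

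**Keywords:** spectral embedding, uniform consistency, eigengap, minimax rate, Laplacian eigenmaps.

## 1. Introduction

A spectral embedding represents each observation by its entries in the leading eigenvectors of a similarity matrix. Given a kernel $k$ and a sample $X_1,\dots,X_n$ from a distribution $P$ on $\mathcal X$, kernel PCA uses the matrix $[k(X_i,X_j)/n]$. Normalized spectral clustering and Laplacian eigenmaps first divide this matrix on both sides by the square roots of the degrees.

The Nyström formula extends the top $K$ eigenvectors to a map $\widehat\Psi:\mathcal X\to\mathbb R^K$. Its population counterpart is $\Psi=(f_1,\dots,f_K)$, where $(\lambda_j,f_j)$ are the eigenpairs of the limiting operator. Later stages of an analysis use the embedding point by point and are usually insensitive to rotations. A natural loss is therefore
$$
\operatorname{err}(\widehat\Psi,\Psi)=\inf_{Q\in O(K)}\ \sup_{x\in\mathcal X}\|\widehat\Psi(x)-Q\Psi(x)\|_2 .
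$$

Zhao, Xue and Sun (2023) bounded this error, with $Q$ unitary, by $O(n^{-1/2})$ for a fixed $K$, a smooth kernel, and $\lambda_K>\lambda_{K+1}$. They stressed that an embedding can be easy to estimate even when its individual coordinates are not. Their argument needs no gaps inside the leading group of eigenvalues, but it relies on the gap at the end of the group. For large $K$ that gap is typically tiny, and it may be zero. This raises two questions.

- Does the embedding converge uniformly when there is no gap, and what then determines the rate?
- How large can $K$ be?

### 1.1. Main results

We give informal statements here and precise ones in Sections 3–6. In place of the gap we use the following *window condition*: for some $\mu\in[\lambda_{K+1},\lambda_K]$ with $\mu>0$,
$$
\sup_{x\in\mathcal X}\ \sum_{j:\,|\lambda_j-\mu|\le a(\lambda_j+\mu)}\frac{\lambda_j}{\lambda_j+\mu}\,f_j(x)^2\ \le\ Na+M\qquad\text{for all }0<a\le1. \tag{W}
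$$
Here $N$ bounds the density of the spectrum as seen from any point $x$, and $M$ allows for eigenvalues that are tied, or nearly tied, at the cut. A positive gap gives (W) with $M=0$. In the examples of Section 6, on a manifold of dimension $m$, it holds for every large $K$ with $N\asymp K$ and $M\asymp K^{1-1/m}$.

The first result is deterministic. Let $V,\widetilde V$ hold the top $K$ eigenvectors of self-adjoint operators $B,\widetilde B$, normalized so that $\|B\|\le1$ and the cut for $B$ is at zero. Let $W_a$ be the spectral projection of $B$ on $[-a,a]$.

**Result 1 (Perturbation bound without a gap).** *If $\|\widetilde B-B\|\le\eta\le1$, there is one $Q\in O(K)$ such that, for all vectors $\psi$,*
$$
\|\widetilde V^*\psi-QV^*\psi\|\le C\sqrt\eta\,\sup_{\eta\le a\le1}a^{-1/2}\|W_a\psi\|.
$$
*The same holds for perturbations of norm nearly $\sqrt\eta$, provided they are smaller on narrow spectral windows.*

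Sampling errors are of the second kind, and this leads to the optimal rate.

**Result 2 (Minimax uniform rate).** *Assume (W), and in the normalized case a condition on the degrees. If $\epsilon=N\log N/n$ is small, then at any fixed confidence level*
$$
\operatorname{err}(\widehat\Psi,\Psi)^2\ \lesssim\ M+N\epsilon\,\log\min(N,1/\epsilon).
$$
*No estimator improves on this by more than a constant factor over the same class of models. In particular, both logarithms are necessary.*

For the third result, let $\Phi$ be the map formed by the first $K$ Laplace–Beltrami eigenfunctions, divided by the square root of the sampling density. Its values have squared length of order $K$.

**Result 3 (The largest consistent dimension).** *On a closed $m$-dimensional submanifold, the normalized Laplacian embedding with a Gaussian kernel of bandwidth $K^{-1/m}$ satisfies*
$$
\frac{\operatorname{err}(\widehat\Psi,\Phi)^2}{K}\ \lesssim\ K^{-1/m}+\frac{K\log K}{n}\log\frac{n}{K\log K}
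$$
*when $K\log K/n$ is small. For $K\ge Cn/\log n$, the left side stays bounded away from zero.*

### 1.2. Related literature

For fixed kernels, von Luxburg, Belkin and Bousquet (2008) proved uniform convergence of eigenfunctions with simple eigenvalues. Rosasco, Belkin and De Vito (2010) proved concentration of spectral projections. Zhao, Xue and Sun (2023) treated the whole embedding in the uniform norm, and Bae and Polonik (2026) obtained first-order expansions. Each of these eigenvector results requires separation from the rest of the spectrum. So do the matrix bounds of Cape, Tang and Priebe (2019), Damle and Sun (2020), and Tran and Vu (2025).

The closest results for growing $K$ come from relative perturbation theory. Jirak and Wahl (2020) bound the perturbation separately on spectral blocks, an idea we also use. Stankewitz and Wahl (2026) combine this theory with a local Weyl law. They control one eigenspace of a kernel matrix up to rotation, in mean square over the sample, when its relative rank divided by its relative gap is at most $cn/\log n$. This reaches indices of order $n/\log n$ for a fixed heat kernel on a sphere, where relative gaps are of order one. For a Matérn kernel on the circle it requires $K^2\log K\lesssim n/\log n$. Our bound is uniform in $x$ and covers $K=o(n/\log n)$ in that example.

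For graph Laplacians on manifolds, Dunson, Wu and Wu (2021) and Calder, García Trillos and Lewicka (2022) proved uniform bounds for eigenvectors. Mean-square bounds appear in Wahl (2024) and, on more general spaces, in Divol (2026). These bounds depend on gaps. They cover fixed $K$, where Result 3 does not give convergence.

Gap-free guarantees are known for other losses. Examples are reconstruction error (Reiss and Wahl, 2020), leakage into distant eigenspaces (Allen-Zhu and Li, 2016), and regression risk (Green, Balakrishnan and Tibshirani, 2023). Wahl (2022) proved lower bounds for principal subspaces in Hilbert–Schmidt norm.

Two of our ideas come from the theory of Schrödinger operators. The norm in Result 1 is modeled on those of Agmon and Hörmander (1976). The principle that a random perturbation of size $\sqrt\epsilon$ mixes eigenvectors only over a spectral distance of about $\epsilon$ is known for the Anderson model; see Schlag, Shubin and Wolff (2002), and Black, Drogin and Hernández (2025), who also use the noncommutative Khintchine inequality.

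### 1.3. Main contributions

There are three contributions. The first is a pointwise perturbation theorem for leading eigenspaces that assumes no spectral separation. The second is the minimax uniform rate under (W), with no smoothness assumption and with the estimation of the degrees included. The third is the identification of $n/\log n$ as the limit on the dimension of a uniformly consistent Laplacian eigenmap.

### 1.4. Structure of the paper

Section 2 fixes notation. Section 3 proves Result 1. Sections 4 and 5 prove the upper and lower bounds in Result 2. Section 6 proves Result 3, and Section 7 is a discussion. The appendix proves a concentration lemma.

## 2. Preliminaries and notations

We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend only on the quantities allowed in the statement being proved. A *dyadic number* is one of $1,\frac12,\frac14,\dots$. We write $P_n$ for the empirical measure and $Pg=\int g\,dP$.

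### 2.1. Operator theory

Hilbert spaces are real and separable, and are complexified when we take resolvents. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_p}$ is the Schatten norm. We set $(u\otimes v)w=\langle v,w\rangle u$.

For bounded self-adjoint $B,\widetilde B$ and $\chi\in C_c^\infty(\mathbb R)$, Fourier inversion and $\|e^{is\widetilde B}-e^{isB}\|\le|s|\,\|\widetilde B-B\|$ give
$$
\|\chi(\widetilde B)-\chi(B)\|\le C_\chi\|\widetilde B-B\|. \tag{2.1}
$$

An isometry $V:\mathbb R^K\to\mathcal H$ is a *leading basis* of $B$ *at level* $s$ if its range is invariant under $B$, with $B\ge s$ on the range and $B\le s$ on its orthogonal complement. Ties between eigenvalues may be broken arbitrarily throughout the paper.

### 2.2. Kernels and embeddings

A kernel is a function $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\phi:\mathcal X\to\mathcal H$ bounded and measurable. We assume that $\Sigma=P(\phi\otimes\phi)$ is injective. This can be arranged for every bounded continuous positive semidefinite $k$ on a separable metric space, if $P$ has full support.

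Let $(\lambda_j,v_j)$ and $(\widehat\lambda_j,\widehat v_j)$ be the ordered eigenpairs of $\Sigma$ and $\widehat\Sigma=P_n(\phi\otimes\phi)$. Set
$$
f_j=\lambda_j^{-1/2}\langle v_j,\phi\rangle,\qquad \widehat f_j=\widehat\lambda_j^{-1/2}\langle\widehat v_j,\phi\rangle .
$$
The $f_j$ are the $L^2(P)$-orthonormal eigenfunctions of the integral operator of $k$. The $\widehat f_j$ are the $L^2(P_n)$-orthonormal Nyström extensions of the eigenvectors of $[k(X_i,X_j)/n]$. The (uncentered) *kernel PCA embeddings* are $\Psi=(f_j)_{j\le K}$ and $\widehat\Psi=(\widehat f_j)_{j\le K}$.

For $k\ge0$, define the degrees $d(x)=Pk(x,\cdot)$ and $d_n(x)=P_nk(x,\cdot)$. The *normalized embeddings* are defined in the same way, using $k(x,y)/\sqrt{d(x)d(y)}$ for the population and $k(x,y)/\sqrt{d_n(x)d_n(y)}$ for the sample. If $\widehat\Psi$ is undefined, we set its error to $\infty$.

### 2.3. Probabilistic tools

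For a random vector or operator $Z$, let $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. We use two standard inequalities, both with absolute constants.

*Noncommutative Khintchine* (Pisier, 2003, Section 9.8). For matrices $A_i$, independent standard Gaussians $g_i$, and $p\ge2$,
$$
\Big(\mathbb E\Big\|\sum_i g_iA_i\Big\|_{S_p}^p\Big)^{1/p}\lesssim\sqrt p\,\Big(\Big\|\sum_iA_iA_i^*\Big\|_{S_{p/2}}^{1/2}+\Big\|\sum_iA_i^*A_i\Big\|_{S_{p/2}}^{1/2}\Big). \tag{2.2}
$$

*Decoupling* (de la Peña and Giné, 1999, Theorem 3.1.1). Let $H$ be bounded and measurable with values in a separable Banach space, and let $(X_j')$ be an independent copy of the sample. For $p\ge1$,
$$
\Big\|\sum_{i\ne j}H(X_i,X_j)\Big\|_{L^p}\lesssim\Big\|\sum_{i\ne j}H(X_i,X_j')\Big\|_{L^p}. \tag{2.3}
$$

## 3. Uniform error bound without an eigengap

Let $B$ and $\widetilde B=B+E$ be bounded self-adjoint operators on $\mathcal H$, with $\|B\|\le1$. Let $V$ be a leading basis of $B$ at level $0$, and let $\widetilde V$ be any leading basis of $\widetilde B$ of the same dimension $K$. Put
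$$
\Pi=VV^*,\qquad\widetilde\Pi=\widetilde V\widetilde V^*,\qquad W_a=1_{[-a,a]}(B).
$$

For dyadic $y$, define the norm
$$
\|\psi\|_{(y)}=\max\{a^{-1/2}\|W_a\psi\|:\ a\ge y\text{ dyadic}\}.
$$
It is nonincreasing in $y$ and equals $\|\psi\|$ at $y=1$. Let $\mathcal A_y$ consist of $y$ and of all dyadic $a>y$ with $W_a\ne W_{a/2}$. The *shells at resolution $y$* are $S_y=W_y$ and $S_a=W_a-W_{a/2}$ for $a\in\mathcal A_y\setminus\{y\}$. They are mutually orthogonal projections that sum to $I$.

Fix a dyadic $\eta$ and a number $\ell\ge|\mathcal A_\eta|$, and set
$$
\omega(a,b)=\eta+\sqrt{\eta/\ell}\,(ab)^{1/4}+\frac{\sqrt{\eta\,(a\vee b)}}{\ell}.
$$

**Theorem 3.1.** *Suppose that*
$$
\|W_aEW_b\|\le\theta\,\omega(a,b)\qquad\text{for all dyadic }a,b\ge\eta. \tag{3.1}
$$
*Then there is $Q\in O(K)$ such that, for all $\psi\in\mathcal H$,*
$$
\|\widetilde V^*\psi-QV^*\psi\|\le C_\theta\sqrt\eta\,\|\psi\|_{(\eta)}. \tag{3.2}
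$$
*With the same $Q$, for all real $\chi\in C_c^\infty(\mathbb R)$ and all $\psi,\widetilde\psi\in\mathcal H$,*
$$
\|\widetilde V^*\chi(\widetilde B)\widetilde\psi-QV^*\chi(B)\psi\|\le C_{\theta,\chi}\big(\sqrt\eta\,\|\psi\|_{(\eta)}+\|\widetilde\psi-\psi\|\big). \tag{3.3}
$$

Condition (3.1) holds if $\|E\|\le\theta\eta$, and it implies $\|E\|\le3\theta\sqrt\eta$. Since $\omega$ is increasing, it suffices to check it for $a,b\in\mathcal A_\eta$. For matrices, taking $\psi$ to be each coordinate vector turns (3.2) into a two-to-infinity bound.

The proof has four steps. We first expand the resolvent in the norms $\|\cdot\|_{(y)}$. We then compare smoothed sign functions of the two operators, remove the smoothing, and construct $Q$.

### 3.1. Step one: expand the resolvent

For real $y\neq0$, write $R_y=(B-iy)^{-1}$ and $\widetilde R_y=(\widetilde B-iy)^{-1}$.

**Lemma 3.2.** *Let $\|\psi\|_{(\eta)}\le1$. For $|y|\ge\eta$ we have $\|R_y\psi\|\lesssim|y|^{-1/2}$. There is $A=A(\theta)$ such that, for $|y|\ge A\eta$,*
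$$
\|\widetilde R_y\psi\|\lesssim|y|^{-1/2},\qquad\|(\widetilde R_y-R_y+R_yER_y)\psi\|\lesssim\eta|y|^{-3/2}.
$$

*Proof.* For dyadic $a\ge y\ge\eta$,
$$
\sum_{b\in\mathcal A_y}\frac{\|W_aEW_b\|}{\sqrt{ab}}\lesssim\sqrt{\eta/y}. \tag{3.4}
$$
Indeed, the first two terms of $\omega$ give geometric series. The third gives at most $\ell$ terms, each at most $\theta\sqrt{\eta/y}/\ell$.

Now let $y$ be real with $|y|\ge\eta$. Let $\bar y$ be the largest dyadic number not exceeding $|y|$, and use the shells at resolution $\bar y$. They satisfy $\|R_yS_b\|\le2/(b\vee|y|)$ and $\|S_bu\|\le\sqrt b\,\|u\|_{(\bar y)}$. Summing over $b$ and using (3.4), we get for every $u$
$$
\|R_yu\|\lesssim|y|^{-1/2}\|u\|_{(\bar y)},\qquad\|ER_yu\|_{(\bar y)}\lesssim\sqrt{\eta/|y|}\,\|u\|_{(\bar y)}.
$$
For $|y|>1$ there is one shell, and these bounds follow from $\|R_y\|\le1/|y|$.

If $|y|\ge A\eta$ with $A$ large, then $ER_y$ has norm at most $1/2$ with respect to $\|\cdot\|_{(\bar y)}$. The remaining claims follow from $\widetilde R_y=R_y\sum_{j\ge0}(-ER_y)^j$. ∎

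Set $y_0=A\eta$. We take $A$ to be a power of two, large enough that the sum in (3.4) is at most $1/4$ when $y=y_0$. If $y_0>1$, then (3.2) is trivial because its left side is at most $2\|\psi\|$. We therefore assume $y_0\le1$.

### 3.2. Step two: compare smoothed sign functions

Define
$$
\sigma(t)=\frac2\pi\arctan\frac t{y_0}=\frac1\pi\int_{y_0}^\infty\Big(\frac1{t-iy}+\frac1{t+iy}\Big)dy.
$$

**Proposition 3.3.** *If $\|\psi\|_{(\eta)}\le1$, then $\|(\sigma(\widetilde B)-\sigma(B))\psi\|\lesssim\sqrt\eta$.*

*Proof.* Let $G=-\pi^{-1}\int_{|y|\ge y_0}R_yER_y\,dy$. Integrating the last bound of Lemma 3.2 gives
$$
\|(\sigma(\widetilde B)-\sigma(B)-G)\psi\|\lesssim\sqrt\eta.
$$
It remains to bound $G\psi=\sum_{a,b\in\mathcal A_\eta}S_aGS_b\psi$, with shells at resolution $\eta$. Call $(a,b)$ *far* if $a\le b/(4\ell^2)$, and *near* otherwise.

*Far pairs.* Since $[B,R_yER_y]=ER_y-R_yE$, we have $[B,G]=[\sigma(B),E]$. Fix $b$, and let $a$ be the largest index for which $(a,b)$ is far, if there is one. The far blocks with this $b$ sum to $Y=W_aGS_b$, and
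$$
\|BY-YB\|\le2\|W_aEW_b\|.
$$
On the range of $S_b$, the operator $B$ has an inverse of norm at most $2/b$. Hence
$$
\|Y\|\le\frac2b\big(a\|Y\|+2\|W_aEW_b\|\big),
$$
and $a\le b/4$ gives $\|Y\|\le8\|W_aEW_b\|/b$. For a far pair, $\omega(a,b)\le\eta+2\sqrt{\eta b}/\ell$. As $\|S_b\psi\|\le\sqrt b$, the far pairs contribute at most a constant times
$$
\sum_{b\in\mathcal A_\eta}\Big(\frac\eta{\sqrt b}+\frac{\sqrt\eta}\ell\Big)\lesssim\sqrt\eta.
$$

*Near pairs.* The bound $\|R_yS_b\|\le2/(b\vee|y|)$ and integration in $y$ give
$$
\|S_aGS_b\psi\|\lesssim\big(2+|\log(a/b)|\big)\,\frac{\omega(a,b)\sqrt b}{a\vee b}.
$$
For a near pair,
$$
\frac{\omega(a,b)\sqrt b}{a\vee b}\lesssim\sqrt\eta\,\Big(\sqrt{\eta/a}+\ell^{-1/2}\Big)\Big(\frac{a\wedge b}{a\vee b}\Big)^{1/4}.
$$
If $b<a$, this follows from $\omega(a,b)\le\eta+2\sqrt{\eta a/\ell}$. If $a\le b$, it follows term by term, using $\ell^{-1/2}\le\sqrt2\,(a/b)^{1/4}$ for the third term of $\omega$.

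Summing over $b$, the near pairs with a given $a$ contribute a vector in the range of $S_a$ of norm $\lesssim\sqrt\eta\,(\sqrt{\eta/a}+\ell^{-1/2})$. These vectors are orthogonal and there are at most $\ell$ of them. Their squared norms therefore sum to $O(\eta)$. ∎

### 3.3. Step three: pass to the leading eigenspaces

**Proposition 3.4.** *If $\|\psi\|_{(\eta)}\le1$, then $\|(\widetilde\Pi-\Pi)\psi\|\lesssim\sqrt\eta$.*

*Proof.* Use the shells at resolution $y_0$. The Schur test and our choice of $A$ give
$$
|\langle u,Eu\rangle|\le\frac14\sum_{a\in\mathcal A_{y_0}}a\|S_au\|^2\le\frac12\langle u,(|B|+y_0)u\rangle.
$$
Thus, as a quadratic form, $\widetilde B\ge-y_0/2$ on $\operatorname{ran}V$ and $\widetilde B\le y_0/2$ on $(\operatorname{ran}V)^\perp$.

The same two inequalities hold with $\widetilde V$ in place of $V$. To see the first, suppose $\widetilde B$ has an eigenvector $u\in\operatorname{ran}\widetilde V$ with eigenvalue $t<-y_0/2$. Then $\widetilde B\le t$ on $\mathbb Ru\oplus(\operatorname{ran}\widetilde V)^\perp$. This space has codimension $K-1$, so it contains a nonzero vector of $\operatorname{ran}V$, a contradiction.

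For the second, suppose a unit vector $u\perp\operatorname{ran}\widetilde V$ has $t=\langle u,\widetilde Bu\rangle>y_0/2$. Then $\widetilde B\ge t$ on $\mathbb Ru\oplus\operatorname{ran}\widetilde V$. This space has dimension $K+1$, so it contains a nonzero vector of $(\operatorname{ran}V)^\perp$, again a contradiction.

The function $\sigma$ is odd, and $(1-\sigma(t))\,|t-iy_0|\le3y_0$ for $t\ge-y_0/2$. Applying the spectral theorem on $\operatorname{ran}\widetilde V$ and on its complement, and then Lemma 3.2, we obtain
$$
\|(2\widetilde\Pi-I-\sigma(\widetilde B))\psi\|\le3y_0\|\widetilde R_{y_0}\psi\|\lesssim\sqrt\eta.
$$
The same bound holds for $2\Pi-I-\sigma(B)$. Proposition 3.3 completes the proof. ∎

### 3.4. Step four: construct the rotation

We use the polar factor, as in the direct rotation of Davis and Kahan (1970).

**Lemma 3.5.** *There is $Q\in O(K)$ such that $\|\widetilde V^*\psi-QV^*\psi\|\le2\|(\widetilde\Pi-\Pi)\psi\|$ for all $\psi$.*

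*Proof.* Write $\widetilde V^*V=QD$ with $Q\in O(K)$ and $0\le D\le I$. Then
$$
\widetilde V^*\psi-QV^*\psi=\widetilde V^*(\widetilde\Pi-\Pi)\psi-Q(I-D)V^*\psi.
$$
Moreover,
$$
\|(I-D)V^*\psi\|\le\|(I-D^2)V^*\psi\|=\|(\Pi-\Pi\widetilde\Pi\Pi)\psi\|=\|\Pi(\widetilde\Pi-\Pi)^2\psi\|\le\|(\widetilde\Pi-\Pi)\psi\|.\qquad∎
$$

*Proof of Theorem 3.1.* Proposition 3.4 and Lemma 3.5 give (3.2). For (3.3), apply (3.2) to $\chi(B)\psi$, which satisfies $\|\chi(B)\psi\|_{(\eta)}\le\|\chi\|_\infty\|\psi\|_{(\eta)}$. Then (2.1) and $\|E\|\le3\theta\sqrt\eta$ give
$$
\|\chi(\widetilde B)\widetilde\psi-\chi(B)\psi\|\lesssim\|\widetilde\psi-\psi\|+\sqrt\eta\,\|\psi\|.\qquad∎
$$

## 4. Application to normalized spectral clustering and kernel PCA

In this section, $(\Psi,\widehat\Psi)$ is either pair of embeddings from Section 2.2.

**Theorem 4.1.** *Under the general assumptions below, there are $c,C>0$ with the following property. If $\tau\ge1$ and $\epsilon=N(\log N+\tau)/n\le c$, then with probability at least $1-e^{-\tau}$,*
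$$
\operatorname{err}(\widehat\Psi,\Psi)^2\le C\big\{M+N\epsilon\log\min(N,1/\epsilon)\big\}.
$$
*The constants are absolute for kernel PCA, and depend only on $\rho$ for the normalized embedding.*

**General Assumptions.** *The population eigenpairs satisfy (W) with $N\ge2$ and $0\le M\le N$. For the normalized embedding we also assume*
$$
\begin{gathered}
0<\sup d\le\rho\inf d,\qquad 0\le k(x,y)\le N\,d(x),\\
\big\|\sup\nolimits_x|d_n(x)/d(x)-1|\big\|_{L^p}\le\sqrt{Np/n}\quad\text{for }2\vee\log N\le p\le n/N.
\end{gathered}\tag{D}
$$

Both conditions remain true when $N$ is increased. If $k\geq 0$ and $\inf d>0$, then (D) holds with $\rho=\sup d/\inf d$ once $N\ge C(\sup k/\inf d)^2$. This follows from $d_n(x)-d(x)=\langle\phi(x),(P_n-P)\phi\rangle$ and Hoeffding's inequality in Hilbert space.

If $\lambda_K>\lambda_{K+1}$, take $\mu$ strictly between them. Small windows are then empty and the full sum in (W) is bounded, so (W) holds with $M=0$ and some finite $N$. Theorem 4.1 then gives the $\sqrt{\tau/n}$ bound of Zhao, Xue and Sun, with a real orthogonal $Q$ and without their assumptions on smoothness, the domain, or the density.

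### 4.1. Overview of the proof

In part one we rescale the feature map so that (W) becomes a bound on $\|\cdot\|_{(\eta)}$. Part two states a concentration inequality for spectral blocks of unequal size. Part three applies it to the sampling error, including the error in the degrees. Part four invokes Theorem 3.1.

### 4.2. Part one: the choice of operators and scales

Let $\phi$ now denote the feature map of the population kernel, normalized if applicable. Put $\delta=d_n/d-1$ in the normalized case and $\delta=0$ for kernel PCA. The sample feature map is $\widehat\phi=(1+\delta)^{-1/2}\phi$, and $\widehat\Sigma=P_n(\widehat\phi\otimes\widehat\phi)$. Define
$$
B=(\Sigma-\mu)(\Sigma+\mu)^{-1},\qquad\psi_x=(\Sigma+\mu)^{-1/2}\phi(x),\qquad\Gamma_x=\psi_x\otimes\psi_x,
$$
$$
F=(\Sigma+\mu)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\mu)^{-1/2}=P_n\big[(1+\delta)^{-1}\Gamma\big]-P\Gamma.
$$
Then $P\Gamma\le I$, and the sum in (W) equals $\|W_a\psi_x\|^2$.

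Set $\ell=5+\log_2\min(N,1/\epsilon)$. Replacing $N$ by a constant multiple and decreasing $c$, we may assume that $M/N+\epsilon\ell$ is below any prescribed constant. Let $\eta$ be the smallest dyadic number with $\eta\ge M/N+\epsilon\ell$. By (W),
$$
\|W_a\psi_x\|^2\le2Na\qquad(\eta\le a\le1,\ x\in\mathcal X). \tag{4.1}
$$
It suffices to prove $\operatorname{err}^2\lesssim N\eta$.

We check that $|\mathcal A_\eta|\le\ell$. Clearly $|\mathcal A_\eta|\le1+\log_2(1/\epsilon)$. If $\eta<a\le1/2$ and $W_a\ne0$, the window contains an eigenvalue with $\lambda_j/(\lambda_j+\mu)\ge1/4$. Since $\sup_xf_j(x)^2\ge1$, (4.1) forces $a\ge1/(8N)$. Hence also $|\mathcal A_\eta|\le5+\log_2N$.

### 4.3. Part two: concentration of unbalanced blocks

**Lemma 4.2.** *Let $(\xi_i,\zeta_i)$ be i.i.d. in $\mathcal H\times\mathcal H$. Suppose $\|\xi_i\|^2\le\alpha\le\beta$, $\|\zeta_i\|^2\le\beta$, $\mathbb E\,\xi_i\otimes\xi_i\le I$ and $\mathbb E\,\zeta_i\otimes\zeta_i\le I$. If $2\vee\log\beta\le p\le n/\beta$, then*
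$$
\Big\|\frac1n\sum_{i=1}^n\xi_i\otimes\zeta_i-\mathbb E\,\xi_1\otimes\zeta_1\Big\|_{L^p}^2\lesssim\frac{\beta+p\sqrt{\alpha\beta}}n.
$$

The proof is in the appendix. The matrix Bernstein inequality gives $p\beta/n$ here, which is too weak for the sharp logarithms in Theorem 4.1.

### 4.4. Part three: bounds on the sampling error

**Proposition 4.3.** *With probability at least $1-e^{-\tau}$, we have $\|\delta\|_\infty\lesssim\sqrt\epsilon$ and $\|W_aFW_b\|\lesssim\omega(a,b)$ for all dyadic $a,b\ge\eta$.*

*Proof.* Take $p=2(\log N+\tau)+\log\rho$, with $\rho=1$ for kernel PCA. For small $c$, this $p$ is admissible in (D), and in Lemma 4.2 whenever $\beta\le2\rho N$. By (D), $\|\delta\|_\infty$ has $L^p$ norm $\lesssim\sqrt\epsilon$. Write $F=F_1-F_2-F_3+F_4$, where
$$
F_1=(P_n-P)\Gamma,\quad F_2=P(\delta\Gamma),\quad F_3=(P_n-P)(\delta\Gamma),\quad F_4=P_n\Big(\frac{\delta^2}{1+\delta}\Gamma\Big).
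$$
Only $F_1$ is present for kernel PCA. By symmetry we may take $a\le b$.

*The term $F_1$.* Apply Lemma 4.2 to $\xi_i=W_a\psi_{X_i}$ and $\zeta_i=W_b\psi_{X_i}$. By (4.1),
$$
\|W_aF_1W_b\|_{L^p}\lesssim\sqrt{Nb/n}+\sqrt\epsilon\,(ab)^{1/4}\lesssim\omega(a,b). \tag{4.2}
$$
The last step uses $\epsilon\le\eta/\ell$ and $N/n\lesssim\epsilon/\ell\le\eta/\ell^2$.

*The term $F_2$.* Let $\kappa(x,y)=k(x,y)/d(x)$, so that $P\kappa(x,\cdot)=1$ and $\delta(x)=(P_n-P)\kappa(x,\cdot)$. Let $s(y)=P\kappa(\cdot,y)$, which lies in $[1/\rho,\rho]$. Given the sample, draw $Y_i$ independently from $\kappa(x,X_i)\,dP(x)/s(X_i)$, and set
$$
\xi_i=\sqrt{s(X_i)}\,W_a\psi_{Y_i},\qquad\zeta_i=\sqrt{s(X_i)}\,W_b\psi_{Y_i}.
$$
Then $\mathbb E\,\xi_i\otimes\xi_i=W_a(P\Gamma)W_a\le I$ and $\|\xi_i\|^2\le2\rho Na$, and similarly for $\zeta_i$. The conditional expectation of $n^{-1}\sum_i\xi_i\otimes\zeta_i-\mathbb E\,\xi_1\otimes\zeta_1$ given the sample is $W_aF_2W_b$. By Jensen's inequality and Lemma 4.2, $F_2$ also satisfies (4.2).

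*The term $F_3$.* We have $F_3=n^{-2}\sum_{i,j}H(X_i,X_j)$, where
$$
H(x,y)=(\kappa(x,y)-1)\Gamma_x-P\big[(\kappa(\cdot,y)-1)\Gamma\big].
$$
Since $|\kappa-1|\le N$ and $\Gamma_x\ge0$, any points $y_1,\dots,y_n$ satisfy
$$
\Big\|n^{-2}\sum_iH(X_i,y_i)\Big\|\le\frac Nn\,(2+\|F_1\|).
$$
The right side has $L^p$ norm $\lesssim\epsilon$. We may therefore remove the diagonal, apply (2.3), and restore the diagonal. This gives
$$
\|F_3\|_{L^p}\lesssim\epsilon+\|(P_n-P)(\delta'\Gamma)\|_{L^p},
$$
where $\delta'$ is computed from an independent sample. Conditionally on that sample, apply Lemma 4.2 to $\xi_i=\delta'(X_i)\psi_{X_i}/\|\delta'\|_\infty$ and $\zeta_i=\psi_{X_i}$, with $\alpha=\beta=2N$. The conditional $L^p$ norm is $\lesssim\sqrt\epsilon\,\|\delta'\|_\infty$. Hence $\|F_3\|_{L^p}\lesssim\epsilon$.

*Conclusion.* Apply Markov's inequality $\Pr(Z>t\|Z\|_{L^p})\le t^{-p}$ to $\|\delta\|_\infty$, to $\|F_3\|$, and to the blocks of $F_1,F_2$ with $a,b\in\mathcal A_\eta$. These are at most $2\ell^2+2\lesssim N$ variables. For a large constant $t$, all the bounds hold with probability at least $1-e^{-\tau}$. On this event $\|\delta\|_\infty\le1/2$ and
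$$
\|F_4\|\le2\|\delta\|_\infty^2(1+\|F_1\|)\lesssim\epsilon.
$$
Since $\epsilon\le\eta\le\omega(a,b)$, the proposition follows. ∎

### 4.5. Part four: put the pieces together

*Proof of Theorem 4.1.* Work on the event of Proposition 4.3, where $\|F\|\lesssim\sqrt\eta$ is small. The operator
$$
U=(I+F)^{-1/2}(\Sigma+\mu)^{-1/2}(\widehat\Sigma+\mu)^{1/2}
$$
is invertible with $UU^*=I$, so it is orthogonal. Define
$$
\widetilde B=U(\widehat\Sigma-\mu)(\widehat\Sigma+\mu)^{-1}U^*=(I+F)^{-1/2}(B+F)(I+F)^{-1/2},
$$
$$
\widetilde\psi_x=U(\widehat\Sigma+\mu)^{-1/2}\widehat\phi(x)=(1+\delta(x))^{-1/2}(I+F)^{-1/2}\psi_x.
$$
Then $V=(v_j)_{j\le K}$ is a leading basis of $B$ at level $0$, and $\widetilde V=(U\widehat v_j)_{j\le K}$ is a leading basis of $\widetilde B$. Expanding the square roots gives
$$
E=\widetilde B-B=F-\tfrac12(FB+BF)+O(\|F\|^2).
$$
Since $B$ commutes with each $W_a$ and $\|F\|^2\lesssim\eta$, condition (3.1) holds with a constant $\theta$. Also, by (4.1), $\|\psi_x\|_{(\eta)}\le\sqrt{2N}$ and $\|\widetilde\psi_x-\psi_x\|\lesssim\sqrt{N\eta}$.

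By Weyl's inequality, the top $K$ eigenvalues of $\widetilde B$ lie in $[-1/2,1]$. In particular $\widehat\lambda_K>0$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $\sqrt{2/(1+t)}$ on that interval. At $t=(\lambda-\mu)/(\lambda+\mu)$ this value is $\sqrt{(\lambda+\mu)/\lambda}$, so
$$
\Psi(x)=V^*\chi(B)\psi_x,\qquad\widehat\Psi(x)=\widetilde V^*\chi(\widetilde B)\widetilde\psi_x.
$$
Inequality (3.3) gives $\|\widehat\Psi(x)-Q\Psi(x)\|\lesssim\sqrt{N\eta}$ for all $x$, with a single $Q$. ∎

## 5. A matching lower bound

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge C$, $M\in\{0\}\cup[3,N]$ and $\epsilon=N\log N/n\le c$. There are a finite set $\mathcal X$, a kernel with $\frac12\le k\le\frac32$, an integer $K$, and a family $\mathcal P$ of distributions satisfying (W) and (D) with $\rho=1$, such that every estimator $\Psi_n$ obeys*
$$
\max_{P\in\mathcal P}\ \Pr\nolimits_P\Big(\operatorname{err}(\Psi_n,\Psi_P)^2\ge c\big\{M+N\epsilon\log\min(N,1/\epsilon)\big\}\Big)\ge\frac14.
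$$
*Each $P\in\mathcal P$ has $d\equiv1$ and $\lambda_K>\lambda_{K+1}$. Thus the two population embeddings coincide and are unique up to rotation.*

The construction hides one small rotation at each spectral scale. A product structure lets a single point $x$ see all of these rotations.

*Proof.* **The models.** Let $\Theta=\{2\pi j/5:0\le j<5\}$. Given integers $J_1,\dots,J_r\ge1$ and numbers $a_i\in(0,1/4]$, let
$$
\mathcal X=\prod_{i=1}^r\big(\{1,\dots,J_i\}\times\Theta\big),\qquad x=(z_i,\vartheta_i)_{i\le r}.
$$
With $\mu=1/(4\sum_iJ_i)$, set
$$
k(x,x')=1+\mu\sum_{i=1}^r2J_i\,1\{z_i=z_i'\}\cos(\vartheta_i-\vartheta_i'),\qquad K=1+\sum_iJ_i.
$$
A distribution is specified by angles $\alpha_{i,z}$. The $r$ factors are independent, and $z_i$ is uniform. Given $z_i=z$, the angle $\vartheta_i$ has density $1+2a_i\cos2(\vartheta-\alpha_{i,z})$ with respect to the uniform law on $\Theta$.

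Sines and cosines of frequencies $1,\dots,4$ average to zero on $\Theta$. It follows that $d\equiv1$, so (D) holds for large $N$. It also follows that the eigenpairs are $(1,1)$ and, for each $(i,z)$,
$$
\Big(\mu(1+a_i),\ \sqrt{\tfrac{2J_i}{1+a_i}}\,1\{z_i=z\}\cos(\vartheta_i-\alpha_{i,z})\Big),\qquad
\Big(\mu(1-a_i),\ \sqrt{\tfrac{2J_i}{1-a_i}}\,1\{z_i=z\}\sin(\vartheta_i-\alpha_{i,z})\Big).
$$
The embedding consists of the constant and the cosines. The sum in (W) is at most
$$
2a+3\sum_{i:\,a_i\le3a}J_i. \tag{5.1}
$$
It suffices to prove the two terms of the lower bound separately, and then use the family for the larger term. Note that $\operatorname{err}$ is a pseudometric.

**The sampling term.** Take $a_i=2^{-i-1}$ and $J_i=\lfloor Na_i/20\rfloor$. Let $r$ be the largest index with $a_r\ge\min(N,1/\epsilon)^{-1/2}$. Then
$$
r\asymp\log\min(N,1/\epsilon),\qquad J_i\ge Na_i/40\ge\sqrt N/40,
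$$
and (5.1) is at most $Na$.

For a word $w\in\{1,\dots,J_r\}^r$, define $P_w$ by $\alpha_{i,z}=\alpha_i1\{z=w_i\}$. Here $\alpha_i=\sqrt{c_0\epsilon/a_i}\le1$, and $c_0$ is a small constant. A greedy choice gives a set $\mathcal W$ of words with pairwise Hamming distance at least $r/2$ and
$$
|\mathcal W|\ge\frac{J_r^r}{2^rJ_r^{r/2}}\ge N^{r/8}.
$$
Let $P_0$ have all angles zero. Bounding the Kullback–Leibler divergence of each factor by its $\chi^2$ divergence,
$$
\mathrm{KL}(P_w^n\,\|\,P_0^n)\le n\sum_i\frac{32a_i^2\alpha_i^2}{J_i}\le1280\,c_0\,r\log N\le\frac14\log|\mathcal W|.
$$
By Fano's inequality, every test among these hypotheses has maximal error probability at least $3/4-\log2/\log|\mathcal W|\ge1/2$.

To separate the embeddings, fix $w\ne w'$ in $\mathcal W$ and let $\mathcal I=\{i:w_i\ne w_i'\}$. Let $x$ be random, with $z_i=w_i$ for all $i$ and with independent uniform angles. For $i\in\mathcal I$, the unit vector $\sqrt2\sin\vartheta_i$ is orthogonal under this law to every coordinate of $\Psi_{P_{w'}}$, and hence to every coordinate of $Q\Psi_{P_{w'}}$. Its inner product with coordinate $(i,w_i)$ of $\Psi_{P_w}$ is $\sqrt{J_i/(1+a_i)}\sin\alpha_i$. A supremum dominates an average, so
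$$
\operatorname{err}(\Psi_{P_w},\Psi_{P_{w'}})^2\ge\sum_{i\in\mathcal I}\frac{J_i\sin^2\alpha_i}{1+a_i}\gtrsim rN\epsilon.
$$
An estimator with error below half this separation identifies $w$, which proves the bound.

**The term $M$.** Take $r=1$, $J_1=\lfloor M/3\rfloor$ and $a_1=1/(20\sqrt n)$. Then (5.1) is at most $Na+M$. Compare the distribution with all angles $0$ to the one with all angles $\pi/2$. The same orthogonality argument gives squared separation at least $J_1/(1+a_1)\gtrsim M$. The divergence between the two samples is at most $32na_1^2=0.08$. By Pinsker's inequality, every test errs with probability at least $0.4$ under one of the two distributions. ∎

## 6. Application to Laplacian eigenmaps

Let $\mathcal X$ be a compact connected smooth $m$-dimensional submanifold of Euclidean space, without boundary. Let $P$ have a positive Lipschitz density $q$ with respect to volume. Let $0=\nu_1<\nu_2\le\cdots$ be the Laplace–Beltrami eigenvalues, with eigenfunctions $\varphi_j$ orthonormal for the volume measure. Set
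$$
\Phi=q^{-1/2}(\varphi_1,\dots,\varphi_K),\qquad h=K^{-1/m},\qquad k(x,y)=(4\pi h^2)^{-m/2}e^{-|x-y|^2/(4h^2)}.
$$
Let $\widehat\Psi$ be the normalized sample embedding for this kernel. It uses only Euclidean distances.

**Theorem 6.1.** *There are $c,C>0$, depending only on $\mathcal X$ and $q$, such that the following hold.*

1. *If $K\ge C$, $\tau\ge1$ and $\epsilon=K(\log K+\tau)/n\le c$, then with probability at least $1-e^{-\tau}$,*
$$
K^{-1}\operatorname{err}(\widehat\Psi,\Phi)^2\le C\big\{K^{-1/m}+\epsilon\log(1/\epsilon)\big\}.
$$
2. *If $Cn/\log n\le K\le n$, then with probability tending to one, every map $\Psi_n:\mathcal X\to\mathbb R^K$ with coordinates orthonormal in $L^2(P_n)$ satisfies $K^{-1}\operatorname{err}(\Psi_n,\Phi)^2\ge c$.*

Taking $\tau=2\log n$ shows that the relative error tends to zero almost surely whenever $K\to\infty$ and $K=o(n/\log n)$.

The proof uses two classical facts. The local Weyl law (Hörmander, 1968) states that, uniformly in $x$ and $R\ge1$,
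$$
\sum_{\sqrt{\nu_j}\le R}\varphi_j(x)^2=c_mR^m+O(R^{m-1}). \tag{6.1}
$$
In particular, $\sqrt{\nu_K}\asymp1/h$ and $\|\Phi(x)\|^2\asymp K$ for large $K$. Next, let $r=r(x,y)$ denote geodesic distance. The Minakshisundaram–Pleijel expansion (Rosenberg, 1997, Chapter 3) implies that the heat kernel satisfies, uniformly in $x,y$ and $t\le1$,
$$
\mathsf p_t(x,y)=(4\pi t)^{-m/2}e^{-r^2/(4t)}\big(1+O(r+t)\big)+O(t). \tag{6.2}
$$

### 6.1. Part one: the bias

We have $|x-y|\asymp r$ and $0\le r^2-|x-y|^2\lesssim r^4$. Thus (6.2) gives
$$
|k-\mathsf p_{h^2}|\lesssim h\big(Ke^{-cr^2/h^2}+1\big).
$$
Since $\mathsf p_t$ integrates to one and $q$ is Lipschitz, $d=q+O(h)$. The same pointwise bound therefore holds for the difference of the kernels
$$
\bar k(x,y)=\frac{k(x,y)}{\sqrt{d(x)d(y)}},\qquad k^\circ(x,y)=\frac{\mathsf p_{h^2}(x,y)}{\sqrt{q(x)q(y)}}.
$$
Let $T,T^\circ$ be their integral operators on $L^2(P)$, and let $\bar k_x,k_x^\circ$ be their sections. The Schur test and integration give
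$$
\|T-T^\circ\|\lesssim h,\qquad\sup_x\|\bar k_x-k_x^\circ\|_{L^2(P)}\lesssim h\sqrt K. \tag{6.3}
$$
The eigenpairs of $T^\circ$ are $(e^{-h^2\nu_j},q^{-1/2}\varphi_j)$, and $\mu^\circ=e^{-h^2\nu_K}$ is bounded away from zero.

We apply Section 3 in $L^2(P)$, with $B=T^\circ-\mu^\circ$, $\widetilde B=T-\mu^\circ$, and dyadic $\eta\in[h,2h)$. Condition (3.1) holds by (6.3). For $a\le\mu^\circ/2$, the window $W_a$ contains only indices with $|\sqrt{\nu_j}-\sqrt{\nu_K}|\lesssim a/h$. By (6.1), $\|W_ak_x^\circ\|^2\lesssim K(a+h)$. For larger $a$ we use $\|k_x^\circ\|^2\lesssim K$. Hence
$$
\sup_x\|k_x^\circ\|_{(\eta)}\lesssim\sqrt K. \tag{6.4}
$$

Take $\chi(t)=1/(t+\mu^\circ)$ on $[-\mu^\circ/2,1]$, extended with support and derivatives bounded independently of $K$. Then $\Phi(x)=V^*\chi(B)k_x^\circ$ and $\Psi(x)=\widetilde V^*\chi(\widetilde B)\bar k_x$. By (3.3), (6.3) and (6.4),
$$
\operatorname{err}(\Psi,\Phi)^2\lesssim Kh. \tag{6.5}
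$$

### 6.2. Part two: checking the general assumptions

We verify (W) for $T$ with $\mu=\lambda_K=\mu^\circ+O(h)$. The full sum in (W) is at most $\bar k(x,x)/\mu\lesssim K$, which handles $a>1/4$.

For $a\le1/4$, let $\Pi'$ project onto the eigenfunctions of $T$ in the window, and put $y=a+\eta$. Their eigenvalues satisfy $\lambda_j\ge3\mu/5$ and $|\lambda_j-\mu^\circ|\lesssim y$. By (6.3), $\|\Pi'(B-iy)\|\lesssim y$. Lemma 3.2 and (6.4) then give
$$
\|\Pi'k_x^\circ\|\le\|\Pi'(B-iy)\|\,\|R_yk_x^\circ\|\lesssim\sqrt{Ky}.
$$
Since $\lambda_jf_j(x)=\langle f_j,\bar k_x\rangle$, the sum in (W) is $\lesssim\|\Pi'\bar k_x\|^2\lesssim K(a+h)$. Thus (W) holds with $N=CK$ and $M=CKh$.

The first line of (D) follows from $d=q+O(h)$ and $k\lesssim K$. For the second line, both $k(x,X_1)$ and $h\nabla_xk(x,X_1)$ are bounded by $CK$ and have second moment at most $CK$. By Bernstein's inequality, for each $x$ and $2\le p\le n/K$, the variables $(d_n-d)(x)$ and $h\nabla(d_n-d)(x)$ have $L^p$ norm $\lesssim\sqrt{Kp/n}$.

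Morrey's inequality on balls of radius $h$, followed by Jensen's inequality, gives for $p\ge m+1$
$$
\|u\|_\infty^p\le C^pK\int_{\mathcal X}\big(|u|^p+h^p|\nabla u|^p\big).
$$
Apply this to $u=d_n-d$ and take expectations. As $K^{1/p}\le e$ for $p\ge\log K$, condition (D) holds with $N=CK$.

Theorem 4.1 and (6.5) now prove the first claim of Theorem 6.1. ∎

### 6.3. Part three: failure beyond $n/\log n$

For $u$ in the span of $\varphi_1,\dots,\varphi_K$, elliptic regularity gives $\|u\|_{H^s}\lesssim h^{-s}\|u\|_{L^2}$ for each fixed $s\ge0$. The Gagliardo–Nirenberg inequality then gives $\|\nabla u\|_\infty\lesssim h^{-1}\sqrt K\,\|u\|_{L^2}$. Hence $\Phi$ is Lipschitz with constant $O(\sqrt K/h)$.

Choose $c_1>0$ with $\|\Phi(x)\|\ge4c_1\sqrt K$ for all $x$. For a small constant $c_2$, every geodesic ball $\mathcal B$ of radius $c_2h$ has a unit vector $e$ with $\langle e,\Phi\rangle\ge2c_1\sqrt K$ on $\mathcal B$.

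Suppose $\operatorname{err}(\Psi_n,\Phi)<c_1\sqrt K$. Then $\langle Qe,\Psi_n\rangle\ge c_1\sqrt K$ on $\mathcal B$ for some $Q\in O(K)$. This function has unit norm in $L^2(P_n)$, so $P_n(\mathcal B)\le1/(c_1^2K)$. It therefore suffices to find one such ball containing at least $s=\lfloor n/(c_1^2K)\rfloor+1$ sample points.

There are at least $cK$ disjoint such balls, each with $P(\mathcal B)\asymp1/K$. Since $s\lesssim n/K$, the probability that a given ball contains exactly $s$ points is at least
$$
\big(nP(\mathcal B)/s\big)^s\big(1-P(\mathcal B)\big)^n\ge e^{-C'n/K}\ge n^{-1/2},
$$
provided $K\ge2C'n/\log n$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The probability that every ball has fewer than $s$ points is therefore at most $(1-n^{-1/2})^{cK}$, which tends to zero. This proves the second claim. ∎

## 7. Discussion

Both terms in Result 3 have a simple origin. The second is the sampling error. The first cannot be removed in general, because the target itself is ambiguous at that level. On a sphere, a cut through the middle of an eigenspace allows two choices of $\Phi$ whose squared distance in $\operatorname{err}$ is at least $cK^{1-1/m}$.

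A shrinking bandwidth is not needed to reach large $K$. Let $P$ be uniform on the manifold, and let $k$ be the Matérn kernel of $(1-\Delta)^{-s}$ with $2s>m$. This kernel is bounded and positive, and its degree is constant. Formula (6.1), applied to narrow windows and summed dyadically over high frequencies, gives (W) with $N\asymp K$ and $M\asymp K^{1-1/m}$. Theorem 6.1 therefore holds for this fixed kernel as well.

Zhao, Xue and Sun asked whether one can pass from spectral projections to embeddings, and whether the unitary matrix in their bound can be taken real. Lemma 3.5 gives the passage for self-adjoint operators, at the cost of a factor of two and with no dependence on $K$. Theorem 4.1 gives the real matrix.

Our results have some limits. The rate is minimax over the class defined by (W) and (D); we do not claim that the factor $\log(1/\epsilon)$ is necessary on a fixed manifold. Theorem 6.1 ties the bandwidth to $K$ and excludes boundaries. The proof of Theorem 4.1 uses a feature map, so it does not cover indefinite kernels.

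## Appendix A. Proof of Lemma 4.2

Let $U_1,U_2:\mathbb R^n\to\mathcal H$ have columns $u_i=\xi_i/\sqrt n$ and $w_i=\zeta_i/\sqrt n$. Put $r=\max(1,\|U_1\|,\|U_2\|)$. We first condition on the data. Let $Z=\sum_ig_i\,u_i\otimes w_i$ with independent standard Gaussians $g_i$, let $Z'$ be an independent copy, and put $z=\|Z\|_{L^{2p}}$.

We have
$$
\mathbb E\,ZZ^*=\sum_i\|w_i\|^2\,u_i\otimes u_i\le\frac{\beta r^2}n\,I.
$$
By rotation invariance, $ZZ^*-Z'Z'^*$ has the same law as $ZZ'^*+Z'Z^*$. Jensen's inequality therefore gives
$$
z^2=\|ZZ^*\|_{L^p}\le\frac{\beta r^2}n+2\|ZZ'^*\|_{L^p}. \tag{A.1}
$$
Now $ZZ'^*=\sum_ig_iA_i$, where $A_i=u_i\otimes y_i$ and $y_i=Z'w_i$. We apply (2.2) conditionally on $Z'$ and bound its two terms.

For the first term, $\sum_iA_iA_i^*=\sum_i\|y_i\|^2u_i\otimes u_i$. Every unit vector $e$ satisfies $\sum_i\langle u_i,e\rangle^2\le r^2$. Applying Hölder's inequality to each eigenvector and summing,
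$$
\operatorname{tr}\Big(\sum_iA_iA_i^*\Big)^{p/2}\le r^{p-2}\sum_i\|u_i\|^2\|y_i\|^p.
$$
The vector $y_i=\sum_jg_j'\langle w_j,w_i\rangle u_j$ is Gaussian with $\mathbb E\|y_i\|^2\le\alpha\beta r^2/n^2$. Hence $\|y_i\|_{L^p}\lesssim\sqrt p\,r\sqrt{\alpha\beta}/n$. Since $\sum_i\|u_i\|^2\le\alpha\le e^p$, the quantity $\|\sum_iA_iA_i^*\|_{S_{p/2}}^{1/2}$ has $L^p$ norm $\lesssim\sqrt p\,r^2\sqrt{\alpha\beta}/n$.

For the second term,
$$
\sum_iA_i^*A_i\le\frac\alpha n\,Z'U_2U_2^*Z'^*,\qquad\|U_2\|_{S_p}^p\le r^{p-2}\beta\le(er)^p.
$$
Thus $\|\sum_iA_i^*A_i\|_{S_{p/2}}^{1/2}$ has $L^p$ norm $\lesssim\sqrt{\alpha/n}\,rz$.

Substituting these bounds into (A.1),
$$
z^2\lesssim r^2\,\frac{\beta+p\sqrt{\alpha\beta}}n+\sqrt{\frac{p\alpha}n}\,rz.
$$
As $\alpha\le\sqrt{\alpha\beta}$, this yields $z^2\lesssim r^2(\beta+p\sqrt{\alpha\beta})/n$. We now integrate over the data. By Gaussian symmetrization,
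$$
\|U_1U_2^*-\mathbb E\,U_1U_2^*\|_{L^{2p}}\lesssim\|r\|_{L^{2p}}\sqrt{\frac{\beta+p\sqrt{\alpha\beta}}n}. \tag{A.2}
$$

It remains to show that $\|r\|_{L^{2p}}\lesssim1$, which we do by the self-bounding argument of Rudelson (1999). Let $s$ be the $L^{2p}$ norm of $1\vee\|U_2\|$, which is finite. Apply (A.2) to the pairs $(\zeta_i,\zeta_i)$ with $\alpha=\beta$. Since $\mathbb E\,U_2U_2^*\le I$ and $p\beta\le n$, we get $s^2\le2+Cs$, so $s\lesssim1$. The same argument applies to $U_1$, and (A.2) proves the lemma. ∎
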